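# Learning Linear Dynamics under Unknown Noise: Gaussian Directions Are the Only Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a linear dynamical system from one trajectory when the spectrum is unrestricted and the noise distribution, including its covariance, is unknown. Least squares can fail if an explosive eigenvalue has two independent eigenvectors. We show that this obstructs learning only when two such eigenvectors lie in a Gaussian component of the noise. A single estimator is consistent for all other systems, and any estimator with this property fails on each remaining one. In particular, all transition matrices can be learned if and only if the Gaussian component has dimension at most one. For noise that is non-Gaussian by a margin, we give a polynomial-time method and a polynomial bound on the sample size, valid for every spectrum and initial state.

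## 1. Introduction

Consider a $d$-dimensional linear dynamical system
$$x_{t+1}=Ax_t+w_t,\qquad t=0,\dots,T-1, \tag{1}$$
driven by i.i.d. zero-mean noise with distribution $\mu$. We want to learn $A$ from one trajectory $x_0,\dots,x_T$, without inputs or restarts. Neither $\mu$ nor its covariance is known. The matrix $A$ may have *explosive* eigenvalues, i.e., eigenvalues of modulus greater than one.

The usual estimator is least squares. Finite-sample bounds are available for systems without explosive eigenvalues [1] and for *regular* systems, whose explosive eigenvalues have geometric multiplicity one [2], [3]. Without regularity, least squares is inconsistent already for $A=1.1\,I_2$ [3]–[5]. An instrumental-variable estimator repairs this in models known to have a common explosive root [5]. Recent single-trajectory results on sharp error bounds [6] and on learning the noise covariance together with $A$ [7] assume stability. The input-based methods of [8] and [9] require spectral radius at most one and a stabilizing controller, respectively. These results leave open whether regularity is needed for learning or only for least squares.

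For stationary processes, it is classical that non-Gaussianity resolves ambiguities left by second-order statistics [10]–[12], much as it does in independent component analysis [13]. That theory does not apply directly to (1), whose sample moments may diverge exponentially.

**Contributions:** We find a maximal class of pairs $(A,\mu)$ on which $A$ can be estimated consistently (Theorem 3.5). Regularity turns out to be needed only inside the Gaussian component of the noise. Under a quantitative non-Gaussianity condition, we also give an efficient estimator with error $T^{-1/2}$ up to logarithmic factors (Theorem 3.6).

Both estimators regress states on their past and future neighbours. Such two-sided regressions were used for exact tests in Gaussian autoregressions [14], [15], where the regression errors are independent of the regressors. In our setting they are only uncorrelated. Our main technical step (Lemma 3.4) shows that this suffices for every $A$.

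**Outline:** Section 2 states the assumptions and defines the exceptional systems. Section 3 develops the estimators and states the results. The longer proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm. The $j$th cumulant tensor of a random vector $w$ is $\mathrm{cum}_j(w)$. For a tensor $K$ and a matrix or row vector $X$, the tensor $X_{(i)}K$ is obtained by applying $X$ to the $i$th index. Such operations commute for different indices, and $|X_{(i)}K|\le\|X\||K|$. Consistency means convergence in probability. The letter $c$ denotes an absolute constant that may change between occurrences.

## 2. Problem Formulation

The initial state $x_0$ is an arbitrary fixed vector. Discarding at most two samples, we take $T=3n$ with an integer $n\ge1$. The following assumption holds throughout.

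**Assumption 1.** The vectors $w_t$ are i.i.d. with mean zero and covariance $\Sigma\succ0$.

We do not require a density or independent coordinates.

### 2.1. Gaussian Subspace

For the consistency result, we ask that the noise have an exponential moment.

**Assumption 2.** $\mathrm E\exp(a|w_0|)<\infty$ for some unknown $a>0$.

As in non-Gaussian component analysis [16], we separate the directions in which the noise is purely Gaussian:
$$\mathcal G:=\{v\in\mathbb R^d:\ (v^\top)_{(1)}\mathrm{cum}_j(w_0)=0\text{ for all }j\ge3\}.$$
Suppose that the columns of $V$ lie in $\mathcal G$ and that $V^\top\Sigma V'=0$. Under Assumption 2, the vector $V^\top w_0$ is then Gaussian and independent of $V'^\top w_0$. Indeed, the cumulant series shows that the joint moment generating function has the required product form near zero, which determines the distribution. Thus $\dim\mathcal G$ is the dimension of the largest independent Gaussian component of the noise. For bounded or discrete noise, $\mathcal G=\{0\}$.

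**Definition.** The pair $(A,\mu)$ is *ambiguous* if there are $\lambda\in\mathbb C$ with $|\lambda|>1$ and linearly independent $v_1,v_2\in\mathcal G+\mathrm i\mathcal G$ such that $A^\top v_1=\lambda v_1$ and $A^\top v_2=\lambda v_2$.

Ambiguity is invariant under linear changes of coordinates. It cannot occur if $A$ is regular or if $\dim\mathcal G\le1$.

The case $A=2I_2$ illustrates the definition (cf. [4], [5]). Here $x_t=2^tz-s_t$ for a random vector $z$ and a stationary autoregression $s_t$ that runs backwards in time. Orthogonally to $z$, only $s_t$ is visible. If this component is Gaussian, it is time-reversible and looks like a stable mode with eigenvalue $1/2$.

### 2.2. Non-Gaussianity Margin

For the finite-sample result, we fix an integer $k\ge3$ and replace Assumption 2 by two quantitative conditions. The estimator does not need to know $\beta$ or $\gamma$.

**Assumption 3.** For some $\beta\ge2$,
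$$\|A\|\le\beta,\qquad\|\Sigma^{-1}\|\le\beta,\qquad(\mathrm E|w_0|^{2k})^{1/(2k)}\le\beta .$$

**Assumption 4.** For some $\gamma\in(0,1]$ and all $v\in\mathbb R^d$,
$$\sum_{j=3}^k\big|(v^\top)_{(1)}\mathrm{cum}_j(w_0)\big|^2\ge\gamma^2|v|^2 .$$

If $\mathcal G=\{0\}$, Assumption 4 holds for some $k$ and $\gamma$. For example, $k=4$ suffices for any invertible linear mixture of independent variables that each have nonzero skewness or excess kurtosis.

## 3. Identification via Two-Sided Regression

We first describe what the errors of a two-sided regression reveal about $A$. We then estimate these errors from the trajectory.

### 3.1. Two-Sided Regression

For each block $b=0,\dots,n-1$, stack the interior states and the end states as
$$m_b:=(x_{3b+1},x_{3b+2}),\qquad y_b:=(x_{3b},x_{3b+3}).$$
Put $S:=\Sigma^{-1}$, $M:=-A^\top$, $e_t:=Sw_t$ and
$$g_b=(g_b',g_b''):=(e_{3b}+Me_{3b+1},\ e_{3b+1}+Me_{3b+2}). \tag{2}$$
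The $g_b$ are i.i.d., whatever the spectrum of $A$. The next lemma is a block form of the duality between autoregressions and moving averages [17].

**Lemma 3.1.** *The matrix $\Theta:=\mathrm{cov}(g_b)$ is invertible, and for a fixed matrix $\Gamma$,*
$$m_b=\Gamma y_b+\Theta^{-1}g_b. \tag{3}$$
*Every $g_b$ is uncorrelated with every $y_{b'}$. Under Assumption 3, $\|\Theta\|$ and $\|\Theta^{-1}\|$ are at most $\beta^2(1+\beta)^2$.*

*Proof.* By (1), $W_b:=(w_{3b},w_{3b+1},w_{3b+2})$ equals $Dm_b+D'y_b$, where
$$D=\begin{pmatrix}I&0\\-A&I\\0&-A\end{pmatrix},\qquad D'=\begin{pmatrix}-A&0\\0&0\\0&I\end{pmatrix}.$$
We have $g_b=D^\top(I_3\otimes S)W_b$ and $\Theta=D^\top(I_3\otimes S)D$. The singular values of $D$ lie between $(1+\|A\|)^{-1}$ and $1+\|A\|$, the lower bound coming from its first two block rows. This gives invertibility and (3). The norm bounds follow from $\beta^{-2}I\preceq S\preceq\beta I$.

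The states $x_0,x_3,x_6,\dots$ depend on $W_b$ only through $(A^2,A,I)W_b$, and they do so linearly. The covariance of this vector with $g_b$ is $(A^2,A,I)D=0$. ∎

For $j\ge2$, let $K_j:=\mathrm{cum}_j(e_0)$, so that $K_2=S$. Let $C_{j,i}$ be the joint cumulant tensor of $i$ copies of $g_b'$ followed by $j-i$ copies of $g_b''$. Cumulants are multilinear and additive over independent terms, so (2) gives
$$C_{j,0}=K_j+M_{(1)}\cdots M_{(j)}K_j,\qquad C_{j,i}=M_{(1)}\cdots M_{(i)}K_j\quad(1\le i<j). \tag{4}$$
Identities of this type underlie the cumulant method for moving averages [11]. We use them in a form that allows $M$ to be singular. For a candidate matrix $X$, define
$$K_j(X):=C_{j,0}-X_{(j)}C_{j,j-1}.$$

**Lemma 3.2.** *For $j\ge3$ and every $X$,*
$$|K_j(X)-K_j|\le\|M\|^{j-2}\,|X_{(2)}C_{j,1}-C_{j,2}|.$$

*Proof.* By (4),
$$K_j-K_j(X)=M_{(2)}\cdots M_{(j-1)}(X-M)_{(j)}C_{j,1}.$$
The tensor $C_{j,1}$ is symmetric in its last $j-1$ indices. Hence $(X-M)_{(j)}C_{j,1}$ has the same norm as $(X-M)_{(2)}C_{j,1}=X_{(2)}C_{j,1}-C_{j,2}$. ∎

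By (4), the pair $(X,S')=(M,S)$ solves
$$S'+XS'X^\top=C_{2,0},\qquad XS'=C_{2,1}, \tag{5}$$
$$X_{(2)}C_{j,1}=C_{j,2},\qquad X_{(1)}K_j(X)=C_{j,1}\qquad(j\ge3). \tag{6}$$
There can be other solutions, but they are strongly constrained.

**Theorem 3.3.** *Let Assumption 2 hold, and let $X$ and a symmetric $S'\succ0$ solve (5) and (6) for all $j\ge3$. Put $\Delta:=-X^\top-A$. Let $\mathcal O$ be the $A^\top$-invariant subspace spanned by the columns of $(\Delta A^i)^\top$, $i\ge0$. Then:*

- *$\mathcal O\subseteq\mathcal G$.*
- *If $A^\top$ has no explosive eigenvalue on $\mathcal O$, then $(S')^{-1}\succeq\Sigma+\Delta\Sigma\Delta^\top$.*

*Proof.* See Appendix A. ∎

So once explosive eigenvalues on $\mathcal O$ are ruled out, the true solution is the unique one with the largest $\det S'$.

### 3.2. The Identification Method

Let $H$ and $Y$ be the $n\times2d$ matrices with rows $m_b^\top$ and $y_b^\top$. Let $\Pi$ be the orthogonal projector onto the column space of $Y$. In view of (3), we compute
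$$R:=(I-\Pi)H,\qquad\widehat G:=R\,(R^\top R/n)^{-1}, \tag{7}$$
with a pseudoinverse if necessary. Let $\widehat C_{j,i}$ be defined like $C_{j,i}$, but for the empirical distribution of the rows of $\widehat G$. Define $\widehat K_j(X)$ from these estimates.

**Lemma 3.4.** *There is an absolute constant $c_0$ with the following property. Let Assumption 3 hold, let $\delta\in(0,1)$, and put $\Lambda:=kd\beta\log(T)/\delta$. If $\Lambda^{c_0k}\le\sqrt T$, then with probability at least $1-\delta$,*
$$|\widehat C_{j,i}-C_{j,i}|\le\Lambda^{c_0k}/\sqrt T\qquad\text{for all }2\le j\le k,\ 0\le i<j.$$

*Proof.* See Appendix B. ∎

> **Algorithm 1: Identification under unknown noise**
>
> **Input:** $x_0,\dots,x_T$.
>
> 1. Set $k=\max\{3,\lfloor\log\log T\rfloor\}$ and compute $\widehat C_{j,i}$ for $j\le k$.
> 2. Let $(\widehat X,\widehat S)$ maximize $\det S'$ over all $X$ and symmetric $S'\succ0$ such that
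>    - each equation in (5) and (6) with $j\le k$, with $\widehat C$ in place of $C$, holds up to an error of norm $T^{-1/4}$;
>    - $|x_{t+1}+X^\top x_t|\le T$ for all $t<T$.
>
> **Output:** $\widehat A=-\widehat X^\top$. Ties are broken lexicographically, and $\widehat A=0$ if no pair is feasible.

**Theorem 3.5.** *Let $\mu$ satisfy Assumption 2, and fix any $x_0$.*

*(a) If $(A,\mu)$ is not ambiguous, Algorithm 1 is consistent for $A$.*

*(b) Let $(A,\mu)$ be ambiguous. Suppose an estimator $\widehat A$ is consistent at every non-ambiguous pair whose noise distribution is an invertible linear image of $\mu$. Then, under $(A,\mu)$, there is $r>0$ such that $\mathrm P\{|\widehat A-A|\ge r\}\to1$.*

*Proof.* See Appendix C. ∎

Thus not a single pair can be added to the class on which Algorithm 1 succeeds. If $\dim\mathcal G\le1$, it learns every $A$ without knowing $\mu$. If $\dim\mathcal G\ge2$, the pair $(2I,\mu)$ is ambiguous. In that case no estimator learns every $A$, even if $\mu$ is known up to a linear map.

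### 3.3. An Efficient Method and Its Sample Size

Algorithm 1 solves a nonconvex problem, and we claim neither a rate nor efficiency for it. Under Assumption 4, two linear least-squares problems can replace its optimization step.

> **Algorithm 2: Identification under a non-Gaussianity margin**
>
> **Input:** $x_0,\dots,x_T$, order $k$, number of segments $\ell$.
>
> 1. Cut the trajectory into $\ell$ consecutive segments of $T'=3\lfloor T/(3\ell)\rfloor$ steps.
> 2. On each segment, compute $\widehat C_{j,i}$ for $j\le k$, and then
> $$\widetilde X=\arg\min_X\ \sum_{j=3}^k|X_{(2)}\widehat C_{j,1}-\widehat C_{j,2}|^2+|X|^2/T',$$
> $$\widehat X=\arg\min_X\ \sum_{j=3}^k|X_{(1)}\widehat K_j(\widetilde X)-\widehat C_{j,1}|^2.$$
> 3. Around each of the $\ell$ matrices $-\widehat X^\top$, take the smallest ball that contains more than half of them.
>
> **Output:** the centre $\widehat A$ of the smallest of these balls.

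**Theorem 3.6.** *(a) There is an absolute constant $c_1$ such that the following holds under Assumptions 3 and 4. Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. If*
$$T\ge\frac{(kd\beta\log T)^{c_1k}}{\gamma^2\varepsilon^2}\,\log\frac1\delta, \tag{8}$$
*then Algorithm 2 with $\ell=\lceil8\log(1/\delta)\rceil$ satisfies $\mathrm P\{|\widehat A-A|\le\varepsilon\}\ge1-\delta$.*

*(b) There are absolute constants $\beta\ge2$ and $\delta_0,c_2>0$ such that the following holds for $d=2$, $k=3$ and $\gamma\le c_2$. An estimator that achieves $\mathrm P\{|\widehat A-A|<3/4\}\ge1-\delta_0$ for all systems satisfying Assumptions 3 and 4 needs $T\ge c_2/\gamma^2$.*

*Proof.* See Appendix D. ∎

For fixed $k$, the sample size (8) and the number of arithmetic operations are polynomial. The bound involves no spectral gap, no condition number of a Jordan basis and no property of $x_0$. By part (b), the power of $\gamma$ cannot be improved. We have not optimized the powers of $d$, $\beta$ and $\log T$. As in [2], [3], the states are assumed to be observed exactly.

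## Appendix A: Proof of Theorem 3.3

The first equation in (6) and Lemma 3.2 give $K_j(X)=K_j$. The second then gives $(X-M)_{(1)}K_j=0$. Now $X-M=-\Delta^\top$ and $K_j=S_{(1)}\cdots S_{(j)}\mathrm{cum}_j(w_0)$, with $S$ invertible. Hence the columns of $S\Delta$ lie in $\mathcal G$.

Put $B:=-X^\top$ and define the rational function
$$U(\zeta):=(\zeta I-B)(\zeta I-A)^{-1}=I-\Delta(\zeta I-A)^{-1}.$$
Equations (5) read $S'+B^\top S'B=S+A^\top SA$ and $B^\top S'=A^\top S$. For $|\zeta|=1$, they imply
$$(\zeta I-B)^*S'(\zeta I-B)=(\zeta I-A)^*S(\zeta I-A).$$
Thus $U^*S'U=S$ at all but finitely many points of the unit circle. Inverting gives
$$U(\zeta)\,\Sigma\,U(\zeta)^*=(S')^{-1}. \tag{9}$$

Let $u\in\mathcal G^\perp$. Then $\Delta^\top Su=0$, so $U^*Su=Su$. Multiplying (9) by $Su$ yields $U(\zeta)u=(S')^{-1}Su$. The rational function $U(\zeta)u$ is therefore constant, and it equals its value $u$ at infinity. Expanding at infinity gives $\Delta A^iu=0$ for all $i\ge0$. This proves $\mathcal O\subseteq\mathcal G$.

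Every pole of $U$ is an eigenvalue of $A^\top$ on $\mathcal O$. Under the hypothesis of the second claim, no pole lies outside the unit circle. None lies on it either, since $U$ is bounded there by (9). So the series $U(\zeta)=I-\sum_{i\ge0}\Delta A^i\zeta^{-i-1}$ converges uniformly on the circle. Averaging (9) over the circle gives
$$(S')^{-1}=\Sigma+\sum_{i\ge0}\Delta A^i\,\Sigma\,(\Delta A^i)^\top\succeq\Sigma+\Delta\Sigma\Delta^\top.\qquad∎$$

## Appendix B: Proof of Lemma 3.4

Let $G$ be the $n\times2d$ matrix with rows $g_b^\top$. Steps 1–4 show that
$$\mathrm P\{|\Pi G|\le\Lambda^c\}\ge1-\delta/2. \tag{10}$$
The difficulty is that $\Pi$ depends on $G$ and that $Y^\top Y$ need not concentrate. We restore concentration by removing a small deterministic subspace of $\mathbb R^n$. This subspace is used only in the analysis. Since $\Lambda\ge6$, constant factors can be absorbed into powers of $\Lambda$.

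**Step 1: Quadratic forms.** Stack the vectors $\omega_t:=\Sigma^{-1/2}w_t$, $t<T$, into $\omega\in\mathbb R^{dT}$. They are independent and isotropic, with $\mathrm E|\omega_t|^4\le\beta^6$.

Let $B$ be a matrix with $d\times d$ blocks $B_{st}$. The terms $\omega_t^\top B_{tt}\omega_t$ and $\omega_s^\top(B_{st}+B_{ts}^\top)\omega_t$, $s<t$, are pairwise uncorrelated. Their variances are at most $\beta^6|B_{tt}|^2$ and $2|B_{st}|^2+2|B_{ts}|^2$, respectively. Hence
$$\mathrm E\,\omega^\top B\omega=\operatorname{tr}B,\qquad\operatorname{var}(\omega^\top B\omega)\le\beta^6|B|^2. \tag{11}$$

**Step 2: Upper and lower variance bounds.** For $u=(u',u'')\in\mathbb R^{2d}$, write $Yu=a_u+L_u\omega$, where $a_u$ and $L_u$ are deterministic and linear in $u$. Let $\sum_{i=0}^d\alpha_i\zeta^i$ be the characteristic polynomial of $A^3$. Define $\Phi:\mathbb R^n\to\mathbb R^{n-d}$ by
$$(\Phi f)_b=\sum_{i=0}^d\alpha_if_{b+i}.$$
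Its kernel $\mathcal W_0$ has dimension $d$. The entries of $a_u$ are $(u'^\top+u''^\top A^3)A^{3b}x_0$, so $a_u\in\mathcal W_0$ by the Cayley–Hamilton theorem.

For a subspace $\mathcal W\supseteq\mathcal W_0$, let $P$ be the orthogonal projector onto $\mathcal W^\perp$. Define the quadratic form
$$q_{\mathcal W}(u):=|PL_u|^2=\mathrm E|PYu|^2 .$$
We claim that
$$q_{\mathcal W_0}(u)\le(n\beta)^{20d}|u|^2,\qquad q_{\mathcal W}(u)\ge\beta^{-5}|u|^2\ \text{ if }\dim\mathcal W<\lfloor n/2\rfloor. \tag{12}$$

For the upper bound, factor $\Phi$ over $\mathbb C$ into $d$ maps of the form $f\mapsto(f_{b+1}-\lambda f_b)_b$. Each has a right inverse with entries of modulus at most one: solve the recursion forwards from zero if $|\lambda|\le1$, and backwards from zero otherwise. So $\Phi$ has a right inverse of norm at most $n^d$, and
$$\operatorname{dist}(f,\mathcal W_0)\le n^d|\Phi f|.$$
By Cayley–Hamilton,
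$$\sum_i\alpha_ix_{3(b+i)}=\sum_i\alpha_i\big(x_{3(b+i)}-A^{3i}x_{3b}\big).$$
Each bracket has $L^2$ norm at most $3d\beta^{3d}$, and $\sum_i|\alpha_i|\le(1+\beta^3)^d\le\beta^{4d}$. Each entry of $\Phi Yu$ thus has $L^2$ norm at most $6d\beta^{7d}|u|$. It follows that
$$q_{\mathcal W_0}(u)\le36d^2n^{2d+1}\beta^{14d}|u|^2\le(n\beta)^{20d}|u|^2.$$

For the lower bound, a dimension count gives a unit vector $f\perp\mathcal W$ supported on odd $b$. For odd $b$, the times $3b$ and $3b+3$ are all distinct and positive. Hence $f^\top Yu$ is a linear form in $(x_1,\dots,x_T)$ whose coefficient vector has norm $|u|$. The stacked noise is an affine function of $(x_1,\dots,x_T)$ whose linear part has norm at most $1+\beta$. Therefore
$$\mathrm{cov}(x_1,\dots,x_T)\succeq\beta^{-1}(1+\beta)^{-2}I\succeq\beta^{-5}I.$$
This gives $q_{\mathcal W}(u)\ge\operatorname{var}(f^\top Yu)\ge\beta^{-5}|u|^2$.

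**Step 3: Removing dominant directions.** We use a determinant as a potential, an idea familiar from outlier removal [18]. Put
$$\eta:=\frac{\delta}{64d^2\beta^6},\qquad s_0:=\frac{50d^2\log(n\beta)}{\eta}.$$
We have $s_0\le\Lambda^c$. For large enough $c_0$, the hypothesis of the lemma gives $d+s_0+1<\lfloor n/2\rfloor$.

Start with $\mathcal W=\mathcal W_0$. While some $u$ satisfies $\|PL_u\|^2>\eta\,q_{\mathcal W}(u)$, add a top left singular vector of $PL_u$ to $\mathcal W$. The new quadratic form is nowhere larger than the old one, and at $u$ it is at most $1-\eta$ times the old one. Its determinant is therefore at most $1-\eta$ times the old determinant.

By (12), the determinant starts at no more than $(n\beta)^{40d^2}$. It remains at least $\beta^{-10d}$ during the first $\lfloor s_0\rfloor+1$ steps. So the procedure stops after at most $s_0$ steps. We obtain a deterministic $\mathcal W$ such that $q_{\mathcal W}$ is positive definite and
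$$\dim\mathcal W\le d+s_0,\qquad\|PL_u\|^2\le\eta\,|PL_u|^2\ \text{ for all }u. \tag{13}$$

**Step 4: Proof of (10).** Choose a basis $u_1,\dots,u_{2d}$ that is orthonormal for $q_{\mathcal W}$, and put $N_i:=PL_{u_i}$. The matrix $Z:=(N_1\omega,\dots,N_{2d}\omega)$ has the same column space as $PY$.

We have $\operatorname{tr}(N_i^\top N_l)=\mathbf 1\{i=l\}$, and $|N_i^\top N_l|^2\le\eta$ by (13). So (11) gives $\mathrm E|Z^\top Z-I|^2\le4d^2\beta^6\eta$. By Markov's inequality, $Z^\top Z\succeq I/2$ with probability at least $1-\delta/4$.

The column space of $Y$ lies in the orthogonal sum of $\mathcal W$ and the column space of $Z$. On the preceding event,
$$|\Pi G|^2\le|(I-P)G|^2+2|Z^\top G|^2. \tag{14}$$

Write the $l$th column of $G$ as $E_l\omega$. The $g_b$ are i.i.d., so $E_lE_l^\top=\Theta_{ll}I$. By Lemma 3.1, $E_lL_u^\top=0$ for all $u$. Thus (11) shows that $(Z^\top G)_{il}=\omega^\top N_i^\top E_l\omega$ has mean zero and variance at most $\beta^6\Theta_{ll}$.

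The right side of (14) therefore has expectation at most $(d+s_0+4d\beta^6)\operatorname{tr}\Theta\le\Lambda^c$. Markov's inequality at level $\delta/4$ proves (10).

**Step 5: Cumulants.** We have $(\mathrm E|g_b|^{2k})^{1/(2k)}\le\Lambda^c$. By the inequalities of Chebyshev and Markov, with probability at least $1-\delta/2$,
$$\Big|\frac1n\sum_bg_b^{\otimes j}-\mathrm Eg_0^{\otimes j}\Big|\le\frac{\Lambda^{ck}}{\sqrt T}\quad(1\le j\le k),\qquad\frac1n\sum_b(1+|g_b|)^{2k}\le\Lambda^{ck}. \tag{15}$$
Work on the intersection of this event with the event in (10).

Let $p_b$ be the rows of $\Pi G$, so that $\sum_b|p_b|^2\le\Lambda^c$, and put $\tilde g_b:=g_b-p_b$. Then
$$|\tilde g_b^{\otimes j}-g_b^{\otimes j}|\le j\,|p_b|\,(1+|p_b|)^{j-1}(1+|g_b|)^{j-1}.$$
By Cauchy–Schwarz, the first bound in (15) also holds for the $\tilde g_b$, with a larger $c$.

By (3), $R=(G-\Pi G)\Theta^{-1}$. The rows of $\widehat G$ in (7) are therefore $J\tilde g_b$, where
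$$J=\Theta\Big(\frac1n\sum_b\tilde g_b\tilde g_b^\top\Big)^{-1}.$$
For large enough $c_0$, the case $j=2$ and Lemma 3.1 show that this inverse exists and that $\|J-I\|\le\Lambda^{ck}/\sqrt T\le1$. Then $\|J^{\otimes j}-I\|\le2^j\|J-I\|$. So the empirical moments of the rows of $\widehat G$, up to order $k$, are within $\Lambda^{ck}/\sqrt T\le1$ of the moments of $g_0$.

A cumulant of order $j$ is a sum of at most $j^j$ tensor products of moments whose orders add up to $j$. The coefficients have modulus at most $j!$. Both the true and the empirical moments of order $i$ have norm at most $\Lambda^{ci}$. Replacing one factor at a time bounds the error of each cumulant by $\Lambda^{ck}/\sqrt T$. ∎

## Appendix C: Proof of Theorem 3.5

### Part (a)

**The explosive trend.** We use the standard decomposition of an explosive process (cf. [4], [5]). Let $\mathcal E$ be the real invariant subspace belonging to the explosive eigenvalues of $A$, and let $P_{\mathcal E}$ be its spectral projector. Taking inverses on $\mathcal E$, put
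$$z:=P_{\mathcal E}x_0+\sum_{i\ge0}A^{-1-i}P_{\mathcal E}w_i .$$
Then
$$x_t=A^tz+r_t,\qquad r_t=(I-P_{\mathcal E})x_t-\sum_{i\ge0}A^{-1-i}P_{\mathcal E}w_{t+i}. \tag{16}$$
Almost surely, $|w_t|\le t$ for all large $t$. So these series converge, and $|r_t|$ grows at most polynomially.

Let $v\in\mathcal G+\mathrm i\mathcal G$ be an eigenvector of $A^\top$ with explosive eigenvalue $\lambda$. Then
$$v^\top z=v^\top x_0+\sum_{i\ge0}\lambda^{-1-i}v^\top w_i$$
is a nonconstant Gaussian variable in $\mathbb C$. Since the pair is not ambiguous, there are only finitely many such $v$ up to scaling. Hence, almost surely,
$$v^\top z\ne0\ \text{ for all such }v. \tag{17}$$

**Limit points.** Assumption 2 implies Assumption 3 with $\beta=O(k)$. Apply Lemma 3.4 with the $k$ of Algorithm 1 and $\delta=1/\log T$. With probability tending to one, all estimated cumulants have error at most $T^{-1/2+o(1)}$, and also $\max_{t<T}|w_t|\le T$. For large $T$, the pair $(M,S)$ is feasible on this event.

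Every sequence of lengths $T\to\infty$ has a subsequence along which these events hold eventually, almost surely. It suffices to prove almost sure convergence along such a subsequence. Fix an outcome for which they hold eventually, $r_t$ grows at most polynomially, and (17) holds.

Consider the feasible pairs with $\det S'\ge\det S$. The first constraint from (5) bounds $S'$ from above. The determinant then bounds $(S')^{-1}$, and the second constraint bounds $X$. These pairs form a compact set, bounded uniformly for large $T$. So the maximum in Algorithm 1 is attained, and the maximizers stay bounded.

Let $(X,S')$ be any limit point of the maximizers. It solves (5) and (6) for every $j\ge3$, with $S'\succ0$ and $\det S'\ge\det S$. Define $\Delta$ and $\mathcal O$ as in Theorem 3.3. We must show that $\Delta=0$.

**The limit annihilates the trend.** Pass to a subsequence along which $\Delta_T:=\widehat A-A\to\Delta$. Both $A$ and $\widehat A$ have residuals of norm at most $T$, so $|\Delta_Tx_t|\le2T$ for $t<T$. By (16), $\max_{t<T}|\Delta_TA^tz|$ grows at most polynomially in $T$.

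The space $\mathcal K:=\operatorname{span}\{z,Az,\dots,A^{d-1}z\}\subseteq\mathcal E$ is invariant under $A$ and under its inverse on $\mathcal E$. Fix $u\in\mathcal K$. The vector $A^{-(T-d)}u\in\mathcal K$ is exponentially small in $T$. It can thus be written as $\sum_{i<d}a_{T,i}A^iz$ with exponentially small coefficients. Consequently,
$$\Delta_Tu=\sum_{i<d}a_{T,i}\,\Delta_TA^{T-d+i}z\to0 .$$
So $\Delta A^iz=0$ for all $i\ge0$, which means $z\perp\mathcal O$.

By Theorem 3.3, $\mathcal O\subseteq\mathcal G$. An explosive eigenvector of $A^\top$ in $\mathcal O+\mathrm i\mathcal O$ would therefore contradict (17). The second claim of Theorem 3.3 now gives $(S')^{-1}\succeq\Sigma+\Delta\Sigma\Delta^\top$. Since $\det(S')^{-1}\le\det\Sigma$, this forces $\Delta=0$. ∎

### Part (b)

**Lemma C.1.** *Let $(A,\mu)$ be ambiguous, and let $\mathbb P$ be the law of its infinite trajectory. Then $\mathbb P$ is absolutely continuous with respect to a mixture of the laws $\mathbb P_\theta$ of systems $(A_\theta,\mu_\theta)$ with the same initial state. Each $\mu_\theta$ is an invertible linear image of $\mu$. Each $A_\theta$ has fewer explosive eigenvalues than $A$, counted with algebraic multiplicity.*

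*Proof.* Change coordinates so that $\Sigma=I$. If $\lambda$ is real, choose $v_1,v_2$ real and take their span. Otherwise take the span of their real and imaginary parts. This is an $A^\top$-invariant subspace of $\mathcal G$, of dimension $p=2$ or $p=4$, respectively. Rotate it onto the first $p$ coordinates.

These coordinates form an autonomous system
$$\xi_{t+1}=F\xi_t+\nu_t,\qquad\nu_t\sim\mathcal N(0,I_p).$$
All eigenvalues of $F$ are explosive, and its minimal polynomial has degree $p/2$. By Section 2.1, $\nu_t$ is independent of the remaining noise coordinates. We will change only $F$ and the covariance of $\nu_t$. This preserves the conditional law of the remaining state coordinates given the path $\xi$. Since $A$ is block triangular, it suffices to prove the lemma for $\xi$.

Put
$$s_t:=\sum_{i\ge0}F^{-1-i}\nu_{t+i},\qquad Q:=\mathrm{cov}(s_t)\succ0,\qquad z:=\xi_0+s_0.$$
Then $FQF^\top=I+Q$ and $F^tz=\xi_t+s_t$.

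For $\theta\in\mathbb R^p\setminus\{0\}$, the space $\mathcal K_\theta:=\operatorname{span}\{\theta,F\theta\}$ is $F$-invariant and has dimension $p/2$. Let the columns of $V$ be an orthonormal basis of $\mathcal K_\theta^\perp$. With $F_2:=V^\top FV$ and $Q_2:=V^\top QV$, we have
$$V^\top F=F_2V^\top,\qquad F_2Q_2F_2^\top=I+Q_2, \tag{18}$$
and all eigenvalues of $F_2$ are explosive.

Define $\mathbb P_\theta$ as the law of $\xi$ given $V^\top z=0$, by the usual conditioning formula for jointly Gaussian variables. For each $t$,
$$F_2^{t+1}V^\top z=V^\top(F\xi_t+\nu_t+s_{t+1}).$$
Before conditioning, $\nu_t$, $s_{t+1}$ and $(\xi_0,\dots,\xi_t)$ are independent. So under $\mathbb P_\theta$, the law of $\xi_{t+1}$ given the past is $\mathcal N(F_\theta\xi_t,\Sigma_\theta)$, where
$$\Sigma_\theta=I-V(I+Q_2)^{-1}V^\top\succ0,\qquad F_\theta=\Sigma_\theta F. \tag{19}$$
Hence $\mathbb P_\theta$ is the law of a system of the form (1).

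The matrix $F_\theta$ agrees with $F$ on $\mathcal K_\theta$. By (18),
$$V^\top F_\theta=Q_2(I+Q_2)^{-1}F_2V^\top=Q_2F_2^{-\top}Q_2^{-1}V^\top .$$
So the other $p/2$ eigenvalues of $F_\theta$ lie inside the unit circle.

It remains to prove absolute continuity. We mix over $\theta\sim\mathcal N(0,I_p)$. Under $\mathbb P$ and under each $\mathbb P_\theta$, the path is obtained by drawing $z$ and then drawing $\xi$ from the same Gaussian conditional law given $z$. It therefore suffices to compare the laws of $z$. Under $\mathbb P$, it has a density on $\mathbb R^p$. Under $\mathbb P_\theta$, it has a positive density on $\mathcal K_\theta$.

Let $\mathcal B\subseteq\mathbb R^p$ be a Borel set that is null for the law of $z$ under the mixture. For almost every $\theta$, the set $\mathcal B\cap\mathcal K_\theta$ is null in $\mathcal K_\theta$. Thus $(aI+bF)\theta\notin\mathcal B$ for Lebesgue-almost all $(a,b,\theta)$. By Fubini's theorem, we can fix $(a,b)$ such that $aI+bF$ is invertible and this holds for almost all $\theta$. So $\mathcal B$ is Lebesgue-null, and $\mathbb P\{z\in\mathcal B\}=0$. ∎

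To prove part (b), let $\mathcal M_m$ be the set of matrices with at most $m$ explosive eigenvalues. This set is closed. Consider only pairs whose noise distribution is an invertible linear image of $\mu$. We show by induction on $m$ that $\operatorname{dist}(\widehat A,\mathcal M_m)\to0$ in probability whenever the true matrix lies in $\mathcal M_m$.

For non-ambiguous pairs this follows from consistency, which settles $m=0$. For an ambiguous pair with matrix in $\mathcal M_m$, apply Lemma C.1. The induction hypothesis gives
$$\operatorname{dist}(\widehat A,\mathcal M_{m-1})\to0 \tag{20}$$
in probability under each $\mathbb P_\theta$. By dominated convergence, (20) holds under the mixture. By absolute continuity, it holds under $\mathbb P$. Since $\mathcal M_{m-1}\subseteq\mathcal M_m$, the induction is complete.

Finally, let $m$ be the exact number of explosive eigenvalues of $A$. Then $r:=\frac12\operatorname{dist}(A,\mathcal M_{m-1})$ is positive, and (20) proves the claim. ∎

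## Appendix D: Proof of Theorem 3.6

### Part (a)

Fix a segment and condition on the trajectory up to its first state. Lemma 3.4 holds for every initial state, and we apply it with failure probability $1/4$. Put $\Lambda:=4kd\beta\log T'$. Call an error *small* if its norm is at most $\Lambda^{ck}/\sqrt{T'}$. For large enough $c_1$, condition (8) gives the hypothesis of the lemma. Hence all errors $\widehat C_{j,i}-C_{j,i}$ are small with conditional probability at least $3/4$. Work on this event.

By (4), the first objective in Algorithm 2 is at most $\Lambda^{ck}/T'$ at $X=M$. Therefore $|\widetilde X|\le\Lambda^{ck}$, and each $\widetilde X_{(2)}\widehat C_{j,1}-\widehat C_{j,2}$ is small. It follows that $\widetilde X_{(2)}C_{j,1}-C_{j,2}$ and $\widehat K_j(\widetilde X)-K_j(\widetilde X)$ are small. By Lemma 3.2, so is $\widehat K_j(\widetilde X)-K_j$.

Unfold $K_3,\dots,K_k$ along their first index and concatenate them into a matrix $\mathbf K$ with $d$ rows. Form $\widehat{\mathbf K}$ from the $\widehat K_j(\widetilde X)$ and $\widehat{\mathbf C}$ from the $\widehat C_{j,1}$ in the same way. Both $\widehat{\mathbf K}-\mathbf K$ and $\widehat{\mathbf C}-M\widehat{\mathbf K}$ are small.

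Assumption 4 and $S\succeq\beta^{-2}I$ give $\sigma_{\min}(\mathbf K)\ge\beta^{-2k}\gamma$. For large enough $c_1$, (8) then implies $\sigma_{\min}(\widehat{\mathbf K})\ge\beta^{-2k}\gamma/2$. The matrix $\widehat X$ minimizes $|X\widehat{\mathbf K}-\widehat{\mathbf C}|$, so
$$|\widehat X-M|\le\frac{|\widehat{\mathbf C}-M\widehat{\mathbf K}|}{\sigma_{\min}(\widehat{\mathbf K})}\le\frac{\Lambda^{ck}}{\gamma\sqrt{T'}}\le\frac\varepsilon3 .$$

The rest is the standard median argument in a metric space [19]. Each segment is accurate to $\varepsilon/3$ with probability at least $3/4$, given the earlier segments. By the Azuma–Hoeffding inequality, more than half are accurate with probability at least $1-e^{-\ell/8}\ge1-\delta$. In that case the selected ball has radius at most $2\varepsilon/3$ and contains an accurate estimate. Hence $|\widehat A-A|\le\varepsilon$. ∎

### Part (b)

Take $A=2I_2$, $x_0=0$ and standard Gaussian noise. In (19), $\Sigma_\theta$ has eigenvalues $1$ and $1/4$, and $F_\theta$ has eigenvalues $2$ and $1/2$. Thus $|F_\theta-A|\ge3/2$. By Lemma C.1, the total variation distance between $\mathbb P$ and the mixture is at most $1-4\delta_0$, for an absolute constant $\delta_0>0$.

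Let $\varphi$ be the standard normal density. Fix an odd function $h$ with
$$|h|\le1,\qquad\int uh(u)\varphi(u)\,du=0,\qquad a:=\int u^3h(u)\varphi(u)\,du>0.$$
Put $\tau:=8\gamma/a$, which is at most one for small enough $c_2$. Let $\nu_t$ have independent coordinates with density $(1+\tau h)\varphi$. These coordinates have mean zero, variance one and third cumulant $\tau a$.

Drive the system $A$ by $\nu_t$, and the system $F_\theta$ by $\Sigma_\theta^{1/2}\nu_t$. All these systems satisfy Assumptions 3 and 4 with $k=3$, margin $\gamma$ and an absolute $\beta$.

Each coordinate of $\nu_t$ has Kullback–Leibler divergence at most $\tau^2$ from the standard normal. By Pinsker's inequality, each law of $(x_0,\dots,x_T)$ is within $\tau\sqrt T$ in total variation of its Gaussian counterpart. The perturbed system $A$ and the perturbed mixture are therefore within $1-4\delta_0+2\tau\sqrt T$ of each other.

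For an estimator as in the theorem, the event $|\widehat A-2I|<3/4$ shows that this distance is at least $1-2\delta_0$. Hence $T\ge\delta_0^2/\tau^2\ge c_2/\gamma^2$. ∎
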